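# An $n^{6/5}$ Law for Consensus on Complete Graphs Under Short-Horizon Jamming with Integer Budgets and a Well-Supplied Defender

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rolling horizon game between a link-jamming attacker and a defender is studied for $n$ agents running a consensus protocol. We ask how many links the attacker can leave intact before its own optimal play may lead the agents to consensus. We assume that the utilities depend only on the agent states and that the defender can recover every normally jammed link. The attacker's initial energy and its recharge per step each pay for the same integer number $m$ of unrecoverable attacks. The common edge weight is below $1/n$ for horizon length $h=1$, and at most $1/(30nh^2)$ for $h\ge2$. Under these assumptions, consensus can occur only if the attacker eventually repeats one attack forever and the state aligns with a Laplacian eigenvector of the surviving graph. On the complete graph, the budget from which consensus is always prevented is $\binom n2-\Theta(n^{6/5})$, whereas $n-1$ had been claimed for $h=1$. On any connected graph with edge set $\mathcal E$, a budget of at least $|\mathcal E|-n+2$ prevents consensus for almost every initial state, and this bound cannot be lowered in general.

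## 1 Introduction

Agents that seek agreement over a wireless network are exposed to jamming. A jammer has limited energy, so a basic problem is to find how much energy keeps the agents apart. If separation is the jammer's only goal, it suffices to hold a suitable cut forever. A jammer that maximizes a utility over a finite horizon may, however, prefer other attacks to a cut that it can afford.

Nugraha, Cetinkaya, Hayakawa, Ishii, and Zhu [1] formulated a rolling horizon game in which this distinction arises. Let $m$ be the number of edges that the attacker can jam beyond recovery at every step. They showed that $m\ge|\mathcal E|$ prevents consensus, and they pointed out a gap between this condition and their necessary conditions, which involve the edge connectivity $\lambda$. For the complete graph with horizon length one and state-based utilities, they stated that the gap disappears, so that $m\ge n-1$ is sufficient [1, Section 5.3]. The model is extended to players with different horizons in [2].

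Link removal with a fixed budget has also been studied in continuous time. Khanafer, Touri, and Başar [3,4] proposed breaking the links with the largest weighted state differences. Etesami [5] showed that this rule need not be optimal over a long horizon. Keeping only links between nearby agents is also the mechanism of bounded confidence dynamics [6], where the interaction radius is fixed instead of the number of links.

In this paper, we ask: *how few links can survive an optimal attack and still carry the agents to consensus?* We consider state-based utilities, a well-supplied defender, an integer budget $m$, and a horizon that is short relative to the edge weight (Assumption 1). In this regime, there are three contributions.

1. On every graph, a play that reaches consensus eventually uses a single surviving graph. This graph consists of the edges with the smallest state differences in one of its own Laplacian eigenvectors.
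2. The condition $m\ge|\mathcal E|-n+2$ prevents consensus for almost every initial state. One unit less can fail on an open set, even for dense graphs with $\lambda=1$.
3. On the complete graph, the least number of surviving links compatible with consensus is $\Theta(n^{6/5})$.

The third result shows that the statement of [1] on complete graphs is false, and it determines the correct order of the number of links that can be spared. An optimal attacker that removes a $1-O(n^{-4/5})$ fraction of the links at every step can still end with a single cluster.

The main tool is a contraction rate that is monotone along the play. It combines the classical monotonicity of the power method with the shift-and-append argument of predictive control [7]. Our extremal network has two heavy ends joined by a chain, like the dumbbell used by Wedin and Hegarty [8] for slow bounded confidence dynamics.

Section 2 describes the game, and Section 3 analyzes its equilibria. General graphs are treated in Section 4 and complete graphs in Section 5. Section 6 concludes the paper.

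We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbf 1$ for the vector of ones. Constants in $O$, $\Omega$, and $\Theta$ are absolute.

## 2 Game Formulation for Multiagent Systems Under Jamming

### 2.1 Dynamics, Energy, and Utilities

We recall the model of [1]. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n$ agents. At time $k$, the attacker jams a set $\overline{\mathcal E}^{\rm A}_k$ of edges with strong signals and a disjoint set $\mathcal E^{\rm A}_k$ with normal signals. The defender then recovers a set $\mathcal E^{\rm D}_k\subseteq\mathcal E^{\rm A}_k$. With $H[k]$ the set of unattacked or recovered edges, the states evolve as

$$x[k+1]=W_{H[k]}\,x[k],\qquad W_H:=I-\varepsilon L_H .$$

Here $L_H$ is the Laplacian of $(\mathcal V,H)$, and $\varepsilon>0$ is the common edge weight. For every $k$, the energy constraints are

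$$\sum_{j=0}^k\big(\overline\beta^{\rm A}|\overline{\mathcal E}^{\rm A}_j|+\beta^{\rm A}|\mathcal E^{\rm A}_j|\big)\le\kappa^{\rm A}+\rho^{\rm A}k,\qquad \sum_{j=0}^k\beta^{\rm D}|\mathcal E^{\rm D}_j|\le\kappa^{\rm D}+\rho^{\rm D}k,$$

where all parameters are positive, $\overline\beta^{\rm A}>\beta^{\rm A}$, and $\kappa^{\rm D}\ge\rho^{\rm D}$.

Every $T$ steps, the players solve a zero-sum game over the next $h\ge T$ steps. They apply the first $T$ steps of a subgame perfect equilibrium. The attacker's stage utility is a weighted sum of an agent-group index and the state difference $z_k=\sum_{i<j}(x_i[k+1]-x_j[k+1])^2$. We call any resulting infinite trajectory a *play*. Our results hold for every way of breaking ties.

### 2.2 Standing Assumption

The following assumption is used throughout. It follows the setting of the example on the gap in [1, Section 5.3], with an integer budget and a bound on the weight.

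**Assumption 1.**

- (a) The agent-group index has weight zero, so the stage utility is $z_k$.
- (b) The defender is well supplied: $\rho^{\rm D}\ge\beta^{\rm D}|\mathcal E|$.
- (c) $\kappa^{\rm A}=\rho^{\rm A}=m\overline\beta^{\rm A}$ for a positive integer $m$.
- (d) $\varepsilon<1/n$ if $h=1$, and $\varepsilon\le1/(30nh^2)$ if $h\ge2$.

Since $\|L_H\|\le n$, each $W_H$ is symmetric, stochastic, and positive definite. The average state is conserved, so we take $x[0]\perp\mathbf 1$. Then $z_k=n\|x[k+1]\|^2$, and consensus means $x[k]\to0$. We always exclude the case $x[0]=0$ of initial agreement. Hence $x[k]\ne0$ for all $k$.

If $m\ge|\mathcal E|$, the attacker keeps the state constant. We therefore suppose that the number of spared links

$$s:=|\mathcal E|-m$$

is positive, and we let $\mathcal H$ be the family of $s$-element subsets of $\mathcal E$.

For an edge $e=\{i,j\}$, let $\chi_e$ be its signed incidence vector and put $L_e=\chi_e\chi_e^{\rm T}$. Its *length* at a state $x$ is $\ell_e=|x_i-x_j|$. If an edge set $D$ has maximum degree $d_D$, then for any choice of signs,

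$$\Big\|\sum_{e\in D}\pm L_ex\Big\|^2\le\|L_D\|\sum_{e\in D}\ell_e^2\le\min\{n,2d_D\}\sum_{e\in D}\ell_e^2.\tag{1}$$

Indeed, the vector on the left is the incidence matrix of $D$ applied to a vector with entries $\pm\ell_e$.

A state $x$ is *freezable* if $L_Hx=0$ for some $H\in\mathcal H$. The attacker can hold such a state indefinitely, and any change of state strictly decreases its norm. Thus a play that reaches a freezable state stays there and does not reach consensus.

## 3 Equilibrium Structure of the Rolling Horizon Game

A *$q$-step plan* at $x$ is a sequence $(H_1,\dots,H_q)\in\mathcal H^q$, with states $x_0=x$ and $x_j=W_{H_j}x_{j-1}$. Let $J_q(x)$ be the maximum of $\sum_{j=1}^q\|x_j\|^2$ over such plans. In this section, we show that the players follow optimal plans, and we find a monotone quantity along them.

### 3.1 The Attacker's Use of Energy

The attacker is allowed to save energy and to use normal signals. We first show that it does neither.

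**Lemma 1.** *Consider a subgame with $q\le h$ remaining steps, a non-freezable state $x$, and available attack energy exactly $\rho^{\rm A}$. In every equilibrium, the attacker first spends all this energy on $m$ strong attacks, and the surviving set begins an optimal $q$-step plan at $x$.*

**Proof.** Call a sequence of arbitrary sets $H_1,\dots,H_q\subseteq\mathcal E$ *admissible* if

$$|H_1|+\dots+|H_j|\ge js,\qquad j=1,\dots,q.\tag{2}$$

The attacker can enforce any admissible sequence with strong signals. By recovering all normal attacks, the defender forces each surviving set to be the complement of the strongly attacked set, which gives an admissible sequence. The value of the subgame is therefore $n$ times the maximum of $\sum_j\|x_j\|^2$ over admissible sequences. An equilibrium strategy of the attacker secures the value against this defender. Hence the complement of its first strong attack begins an optimal admissible sequence.

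It suffices to show that every optimal admissible sequence has $|H_1|=s$. Induction on $q$ then shows that the maximum equals $J_q$, since at a freezable state both equal $q\|x\|^2$. Suppose that $|H_1|>s$.

If $q=1$, deleting $e$ from $H_1$ increases $\|x_1\|^2$ by at least $2\varepsilon x_1^{\rm T}L_ex$. These quantities sum over $e\in H_1$ to $2\varepsilon x^{\rm T}W_{H_1}L_{H_1}x>0$. Some deletion is thus a strict improvement, which is a contradiction.

Let $q\ge2$, and measure all lengths at $x$. Let $R$ be the largest length in $H_1\cup\dots\cup H_q$, and let $d$ be the $(s+1)$th smallest length in $\mathcal E$. Then $0<d\le R$. Put $\eta=\varepsilon nh$, so that $h\eta\le1/30$.

We first estimate the effect of one modification, among sequences whose edges have length at most $R$. Each matrix involved is stochastic and satisfies $\|(W_H-I)x\|_\infty\le\varepsilon nR$. By telescoping, a product of $t$ such matrices moves $x$ by at most $t\varepsilon nR$ in the maximum norm.

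Delete $e$ from $H_j$, and denote the new states by $x_i'$. For $i\ge j$ and $\Pi=W_{H_i}\cdots W_{H_{j+1}}$,

$$\|x_i'\|^2-\|x_i\|^2=\varepsilon\,\big(\chi_e^{\rm T}x_{j-1}\big)\big(\chi_e^{\rm T}\Pi^{\rm T}(x_i+x_i')\big).$$

The first bracket is within $2\eta R$ of $\chi_e^{\rm T}x$, and the second is within $8\eta R$ of $2\chi_e^{\rm T}x$. Their product is within $13\eta R^2$ of $2\ell_e^2$. The deletion therefore increases the objective by $2\varepsilon(q-j+1)\ell_e^2$, up to an error of at most $\frac{13}{30}\varepsilon R^2$. An insertion has the opposite effect.

Now delete any $e\in H_j$ from the optimal sequence. If (2) is violated, let $j'\ge j$ be the first index at which it was tight. Originally $|H_{j'}|\le s$, so we can insert into $H_{j'}$ a new edge of length at most $d$. This restores (2). If no insertion is needed, put $j'=q+1$. Optimality gives

$$(q-j+1)\ell_e^2-(q-j'+1)d^2\le\tfrac{13}{30}R^2 .$$

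Choosing an edge of length $R$ yields $R^2-d^2\le\frac{13}{30}R^2$. Choosing $j=1$ and an edge of length at least $d$ yields $d^2\le\frac{13}{30}R^2$, because then $j'\ge2$. The sum of these two inequalities contradicts $R>0$. $\square$

### 3.2 Monotonicity of the Planned Contraction Rate

For $x\ne0$, let $r_H(x)=\|W_Hx\|^2/\|x\|^2$. With $S_q(\gamma)=\gamma+\dots+\gamma^q$, define the *planned rate* $\gamma_q(x)\in(0,1]$ by

$$J_q(x)=S_q(\gamma_q(x))\,\|x\|^2 .$$

It is the constant contraction factor that would give the attacker its optimal utility. The function $\gamma_q$ is continuous and invariant under scaling. The next lemma shows that it decreases neither when a step is executed nor when the horizon is extended.

**Lemma 2.** *Let $x\ne0$ and $H\in\mathcal H$.*

- *(i) $r_H(x)\le r_H(W_Hx)$, with equality only if $x$ is an eigenvector of $W_H$. Moreover, $r_H(x)\le\gamma_q(x)$ for all $q$.*
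- *(ii) If $q\ge2$ and $H$ begins an optimal $q$-step plan at $x$, then $\gamma_q(x)\le\gamma_{q-1}(W_Hx)$, with equality only if $r_H(x)=\gamma_q(x)$.*
- *(iii) $\gamma_q(x)\le\gamma_{q+1}(x)$.*

**Proof.** (i) By symmetry, $\|W_Hx\|^2=x^{\rm T}W_H^2x\le\|x\|\|W_H^2x\|$. Equality requires an eigenvector of $W_H^2$, which is an eigenvector of the positive definite matrix $W_H$. Repeating $H$ gives $J_q(x)\ge S_q(r_H(x))\|x\|^2$.

(ii) Write $\gamma=\gamma_q(x)$ and $\gamma'=\gamma_{q-1}(W_Hx)$. The principle of optimality gives

$$r_H(x)\big(1+S_{q-1}(\gamma')\big)=\gamma\big(1+S_{q-1}(\gamma)\big).$$

Both assertions follow from $r_H(x)\le\gamma$.

(iii) Take an optimal $q$-step plan, and put $\gamma=\gamma_q(x)$ and $p_j=\gamma^{-j}\|x_j\|^2$. By (ii), $\gamma_{q-j}(x_j)\ge\gamma$ for $0\le j<q$. This says that

$$\sum_{i=j+1}^q\gamma^ip_i\ge p_j\sum_{i=j+1}^q\gamma^i .$$

Thus $p_j\le\max_{i>j}p_i$, and backward induction gives $p_0\le p_q$. Also,

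$$r_{H_q}(x_q)\ge r_{H_q}(x_{q-1})=\gamma_1(x_{q-1})\ge\gamma .$$

Appending $H_q$ to the plan therefore adds at least $\gamma^{q+1}\|x\|^2$ to the objective. $\square$

## 4 Consensus Analysis on General Graphs

### 4.1 Necessary Condition for Reaching Consensus

We call $(H,v)$, with $H\in\mathcal H$ and $v\ne0$, a *trap* if

- $L_Hv=\mu v$ for some $\mu>0$, and
- at $v$, every edge of $H$ is strictly shorter than every edge of $\mathcal E\setminus H$.

In a trap, removing the $m$ longest edges shrinks the state without changing its shape. We now show that the attacker can fail only in this way.

**Theorem 3.** *Under Assumption 1, if a play reaches consensus, then there is a trap $(H,v)$ such that $H[k]=H$ for all large $k$ and $x[k]/\|x[k]\|\to v$.*

**Proof.** No state of the play is freezable. By Lemma 1 and induction on $k$, the set $H[k]$ begins an optimal plan of length $q_k=h-(k\bmod T)$ at $x[k]$. Put $\Gamma_k=\gamma_{q_k}(x[k])$.

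If $q_k\ge2$, then $q_{k+1}\ge q_k-1$, and Lemma 2(ii),(iii) give

$$\Gamma_k\le\gamma_{q_k-1}(x[k+1])\le\Gamma_{k+1}.$$

If $q_k=1$, then $\Gamma_k=r_{H[k]}(x[k])\le\Gamma_{k+1}$ by Lemma 2(i). Hence $\Gamma_k$ increases to a limit $\sigma^2$, with $0<\sigma\le1$.

Call $(H,v)$ a *limit pair* if $H[k]=H$ and $x[k]/\|x[k]\|\to v$ along a subsequence. We may assume that $q_k=q$ and $q_{k+1}=q'$ along it. By continuity, $H$ begins an optimal $q$-step plan at $v$, and

$$\gamma_q(v)=\gamma_{q'}(W_Hv)=\sigma^2 .$$

It follows that $r_H(v)=\sigma^2$, by definition if $q=1$ and by Lemma 2(ii),(iii) otherwise. Then $\sigma^2=r_H(v)\le r_H(W_Hv)\le\sigma^2$, so Lemma 2(i) gives $W_Hv=\sigma v$.

We next exclude $\sigma=1$. In that case, $r_{H[k]}(x[k])\to1$ by compactness. Since

$$\|x\|^2-\|W_Hx\|^2\ge\varepsilon x^{\rm T}L_Hx,$$

from some time $k_0$ on every surviving edge is shorter than $n^{-3/2}\|x[k_0]\|$. The range of $x[k_0]$ is at least $n^{-1/2}\|x[k_0]\|$, so two consecutive values differ by at least $n^{-3/2}\|x[k_0]\|$. No surviving edge crosses this gap. The agents on each side therefore average only among themselves, and the gap does not shrink. By induction it persists forever, contrary to consensus. Thus $\mu:=(1-\sigma)/\varepsilon>0$.

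For a limit pair, Lemma 2(i) gives $r_{H'}(v)\le\sigma^2$ for every $H'\in\mathcal H$. Let $e$ be a longest edge of $H$ at $v$, so that $\ell_e>0$. Exchanging it for any $e'\in\mathcal E\setminus H$ gives

$$2\varepsilon\sigma(\ell_e^2-\ell_{e'}^2)+\varepsilon^2\|(L_e-L_{e'})v\|^2\le0 .$$

The last term is positive because $\chi_e$ and $\chi_{e'}$ are linearly independent. Hence $\ell_{e'}>\ell_e$. Every limit pair is thus a trap, and in particular $v$ determines $H$.

Finally, suppose that $H[k]\ne H[k+1]$ infinitely often. Along a subsequence of such times, we obtain a limit pair $(H,v)$ with $H[k+1]=H'\ne H$. Since $W_Hv=\sigma v$, the pair $(H',v)$ is also a limit pair, which is a contradiction. So $H[k]$ is eventually constant. The normalized iterates of a fixed positive definite matrix converge, which completes the proof. $\square$

### 4.2 Sufficient Condition for Reaching Consensus

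The next lemma certifies that an open set of initial states leads to consensus. Its condition does not involve $\varepsilon$, $h$, or $T$.

**Lemma 4.** *Under Assumption 1, let $H\in\mathcal H$ connect all agents, and let $v$ be an eigenvector for the smallest positive eigenvalue $\mu$ of $L_H$. Suppose that*

$$\|(L_{H'}-L_H)v\|^2<2(n-\mu)\,v^{\rm T}(L_{H'}-L_H)v\qquad\text{for all }H'\in\mathcal H\setminus\{H\}.\tag{3}$$

*Then there is a nonempty open set of initial states from which every play has $H[k]\equiv H$ and reaches consensus.*

**Proof.** Let $\sigma=1-\varepsilon\mu$, and take any plan of length $q\le h$ at $v$. Put

$$\Delta_j=L_{H_j}-L_H,\quad\phi_j=v^{\rm T}\Delta_jv,\quad\psi_j=\|\Delta_jv\|,\quad\xi_j=x_j-\sigma^jv .$$

By (3), $\phi_j\ge0$. We have $\xi_0=0$ and

$$\xi_j=W_{H_j}\xi_{j-1}-\varepsilon\sigma^{j-1}\Delta_jv,\qquad v^{\rm T}\xi_j=\sigma v^{\rm T}\xi_{j-1}-\varepsilon(\Delta_jv)^{\rm T}\xi_{j-1}-\varepsilon\sigma^{j-1}\phi_j .$$

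It follows that

$$\|\xi_j\|\le\varepsilon\sum_{i\le j}\psi_i,\qquad v^{\rm T}\xi_j\le-\varepsilon\sigma^{j-1}\sum_{i\le j}\phi_i+\varepsilon^2\sum_{i'<i\le j}\psi_i\psi_{i'} .$$

Assumption 1(d) gives $(2j-1)\varepsilon\le1/n$, and hence $\sigma^{2j-1}\ge1-\mu/n$. Therefore

$$\begin{aligned}\|x_j\|^2-\sigma^{2j}\|v\|^2&=2\sigma^jv^{\rm T}\xi_j+\|\xi_j\|^2\\&\le\sum_{i\le j}\big((2j-1)\varepsilon^2\psi_i^2-2\varepsilon\sigma^{2j-1}\phi_i\big)\\&\le\frac\varepsilon n\sum_{i\le j}\big(\psi_i^2-2(n-\mu)\phi_i\big).\end{aligned}$$

Each term of the last sum is zero if $H_i=H$ and negative otherwise. So $(H,\dots,H)$ is the unique optimal plan at $v$ for every $q\le h$.

By continuity and homogeneity, the same holds on the cone

$$\{\alpha v+\xi:\ \alpha>0,\ \xi\perp v,\ \xi\perp\mathbf 1,\ \|\xi\|<\delta\alpha\}$$

for some $\delta>0$. No state in this cone is freezable, since freezing would beat the constant plan. The cone is invariant under $W_H$, because $\sigma$ is the largest eigenvalue of $W_H$ on $\mathbf 1^\perp$. Lemma 1 now gives $H[k]\equiv H$, and $x[k]\to0$. Adding multiples of $\mathbf 1$ to the cone gives an open subset of $\mathbb R^n$. $\square$

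### 4.3 A Tight Budget for Preventing Consensus

Sparing fewer than $n-1$ edges disconnects the network at each step. This alone does not prevent consensus, since the spared edges could vary over time. Theorem 3 removes that possibility.

**Proposition 5.** *Under Assumption 1, the following hold.*

- *(i) If $m\ge|\mathcal E|-n+2$, then the initial states from which some play reaches consensus form a set of Lebesgue measure zero.*
- *(ii) Let $n\ge4$, and let $\mathcal G$ consist of the path $1,2,\dots,n$ and any set of chords $\{i,j\}$ with $|i-j|\ge2\sqrt n$. If $m=|\mathcal E|-n+1$, then every play from a nonempty open set of initial states reaches consensus.*

**Proof.** (i) Suppose that a play reaches consensus. By Theorem 3, $H[k]=H$ from some time $k_0$ on. Since $|H|\le n-2$, the graph $(\mathcal V,H)$ has a component $C\ne\mathcal V$. The sum of the states in $C$ is conserved after $k_0$, so

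$$\mathbf 1_C^{\rm T}W_{H[k_0-1]}\cdots W_{H[0]}\,x[0]=0 .$$

The matrices are invertible on $\mathbf 1^\perp$, so this equation defines a proper subspace of $\mathbf 1^\perp$. There are only countably many such equations.

(ii) Let $H$ be the path, with $v_i=\cos\frac{(2i-1)\pi}{2n}$ and $\mu=2-2\cos\frac\pi n<n/6$. Path edges have length at most $\pi/n$. A chord with $i<j$ has length

$$2\sin\tfrac{(i+j-1)\pi}{2n}\,\sin\tfrac{(j-i)\pi}{2n}\ge\frac{2(j-i)^2}{n^2}\ge\frac{2\pi}n .$$

For $H'\ne H$, let $Q$ be the sum of squared lengths in $H'\setminus H$. The corresponding sum over $H\setminus H'$ is at most $Q/4$. By (1), the left side of (3) is at most $\frac54nQ$. The right side is at least $\frac32(n-\mu)Q>\frac54nQ$, so Lemma 4 applies. $\square$

The graphs in (ii) can have $\binom n2-O(n^{3/2})$ edges. They can also have $\lambda=1$, by omitting all chords at agent 1.

## 5 Consensus Analysis on Complete Graphs

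In this section, $\mathcal G$ is complete. Traps are now harder to form, because every pair of nearby agents must be a surviving edge.

### 5.1 Example on the Budget $n-1$

Let $n=5$, $m=4$, and $v=[-1,-1,0,1,1]^{\rm T}$. Let $H$ consist of the triangles on $\{1,2,3\}$ and $\{3,4,5\}$. The spectrum of $L_H$ is $0,1,3,3,5$, and $L_Hv=v$.

Any other $H'\in\mathcal H$ adds a set $D$ of $t\ge1$ edges of length 2 and removes a set $D'$ of $t$ edges of length at most 1. The right side of (3) is therefore at least $24t$. The vectors $L_Dv$ and $L_{D'}v$ have no entries of opposite sign, and $\|L_D\|\le4$ because $D$ avoids agent 3. By (1), the left side is at most $16t+5t=21t$.

Lemma 4 thus gives consensus from an open set, for $h=1$ and every $\varepsilon<1/5$, although $m=n-1$. The argument in [1, Section 5.3] takes the optimal attack to isolate an extreme agent. Here the unique optimal attack leaves the network connected.

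### 5.2 Sufficient Condition for Preventing Consensus

We now show that every trap has many edges. The proof compares the flow needed to pull in the extreme agents with the flow that the rest of the network can carry.

**Theorem 6.** *Under Assumption 1, let $\mathcal G$ be complete and $m>\binom n2-n^{6/5}/52$. Then no play from a nonconstant initial state reaches consensus.*

**Proof.** By Theorem 3, it suffices to show that every trap $(H,v)$ has $s\ge n^{6/5}/52$. Scale $v$ so that the longest edge of $H$ has length 1. Then $H=\{\{i,j\}:|v_i-v_j|\le1\}$. Changing the sign of $v$ if necessary, assume that $Y:=-\min_iv_i\ge\max_iv_i$.

Summing $L_Hv=\mu v$ over the agents below a level $t$ gives

$$F(t):=\sum_{\{i,j\}\in H,\ v_i<t\le v_j}(v_j-v_i)=-\mu\sum_{v_i<t}v_i .\tag{4}$$

Since $v\perp\mathbf 1$, this is positive for $-Y<t\le\max_iv_i$. Consecutive values of $v$ therefore differ by at most 1. So $H$ is connected and $s\ge n-1$.

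Let $n_j$ be the number of agents in $[-Y+j-1,-Y+j)$. Put $N_j=n_1+\dots+n_j$ and $Z=\sum_jn_j^2$. The agents in each interval form a clique of $H$, and at most $2Y+1$ intervals are occupied. Hence

$$Z\le2s+n\le4s,\qquad n^2\le(2Y+1)Z.\tag{5}$$

We first consider the lower end. Let $t$ be the smallest value of $v$ exceeding $-Y+\frac12$. If $t\le-Y+1$, an agent at $t$ is joined to an agent at $-Y$. Otherwise, it is joined to an agent at the preceding value, which is at most $-Y+\frac12$. In both cases $F(t)>\frac12$. On the other hand, (4) gives $F(t)\le\mu Yn_1\le\mu Y\sqrt Z$. Thus

$$\mu Y\ge\theta:=\frac1{2\sqrt Z}.$$

Next, let $1\le j\le Y/2$. Edges crossing the level $-Y+j$ join the $j$th and $(j+1)$th intervals, and all agents below this level have values at most $-Y/2$. By (4),

$$n_jn_{j+1}\ge F(-Y+j)\ge\theta N_j/2 .$$

It follows that $N_{j+1}-N_{j-1}\ge\sqrt{2\theta N_{j-1}}$. For $j\ge2$ we have $N_{j-1}\ge1\ge\theta$, so

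$$\sqrt{N_{j+1}}\ge\sqrt{N_{j-1}}+\sqrt\theta/2 .$$

Applying this with $j=2,4,\dots,2\lfloor Y/4\rfloor$ gives

$$\sqrt n\ge1+\lfloor Y/4\rfloor\sqrt\theta/2\ge Y\sqrt\theta/8 .$$

Hence $2Y+1\le24\,n^{1/2}Z^{1/4}$. By (5), $Z^{5/4}\ge n^{3/2}/24$. Since $24^{4/5}<13$, we obtain $4s\ge Z\ge n^{6/5}/13$. $\square$

### 5.3 Tightness of the Sufficient Condition

We now construct a trap attaining this order. It is a chain of $\Theta(n^{4/5})$ cliques with a parabolic size profile, ending in two cliques of size $\Theta(n^{3/5})$.

**Theorem 7.** *There are absolute constants $C$ and $n_0$ with the following property. For each $n\ge n_0$, there is a positive integer $s\le Cn^{6/5}$ such that, on the complete graph with $m=\binom n2-s$ and under Assumption 1, every play from a nonempty open set of initial states reaches consensus.*

**Proof.** Put $K=10^4$ and $M=\lceil n^{4/5}\rceil$, and let $n$ be large. We divide the agents into groups indexed by $|i|\le M+2$, with sizes $w_i=w_{-i}$. The graph $H$ joins two agents if their group indices differ by at most 1.

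The vector $v$ takes the value $y_i$ on group $i$, where $y_{-i}=-y_i$. In terms of the gaps $g_i=y_i-y_{i-1}$, the equation $L_Hv=\mu v$ becomes

$$w_{i-1}g_i-w_{i+1}g_{i+1}=\mu y_i,\qquad1\le i\le M+2,\tag{6}$$

where the second term is absent for $i=M+2$. The equation for group 0 holds by symmetry.

*Step 1: An exact solution with real sizes.* For $\frac12n^{-7/5}\le\tau\le n^{-7/5}$, put $\tilde\mu=4\tau$ and $\vartheta=4\tau(M+\frac32)$. Define

$$\begin{aligned}&\tilde w_i=K+\tau(M^2-i^2)\quad(0\le i\le M),&&\tilde g_i=1\quad(1\le i\le M),\\&\tilde w_{M+1}=\tfrac23\big(K-\tau(2M+1)\big),&&\tilde g_{M+1}=\tfrac32,\\&\tilde w_{M+2}=\big(\tfrac32K-\vartheta\big)/\tilde g_{M+2},&&\tilde g_{M+2}=\vartheta/(\tilde w_{M+1}-4\tau).\end{aligned}$$

Substitution verifies (6). All sizes are at least $K/2$, and

$$\tilde w_i=O(n^{1/5})\ \ (i\le M+1),\qquad\tilde w_{M+2}=\Theta(n^{3/5}),\qquad\tilde g_{M+2}=\Theta(n^{-3/5}).$$

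The total size $\tilde w_0+2\sum_{i\ge1}\tilde w_i$ is continuous in $\tau$ and equals $\frac43\tau M^3+o(n)$. We can therefore choose $\tau$ so that it is exactly $n$.

*Step 2: Integer sizes.* Round down the partial sums of $\tilde w_1,\dots,\tilde w_{M+2}$, and let $w_1,\dots,w_{M+2}$ be their successive differences. Set $w_0=n-2\sum_{i\ge1}w_i$. Then $|w_i-\tilde w_i|\le2$, so $|w_i/\tilde w_i-1|\le4/K$. The number of edges is

$$s:=|H|\le\tfrac32\sum_{|i|\le M+2}w_i^2=O(Mn^{2/5}+n^{6/5})=O(n^{6/5}).$$

We show that rounding changes the gaps only slightly. Put $B_t=\sum_{j\ge t}w_j$. Multiplying the $j$th equation of (6) by $w_j$ and summing over $j\ge i$ shows that (6) is equivalent to

$$g=\mu Ag,\qquad A_{it}=\frac{B_{\max\{i,t\}}}{w_{i-1}w_i},\quad1\le i,t\le M+2 .$$

The Perron–Frobenius theorem gives a solution with $g>0$ and $\mu>0$. Define $\tilde A$ and $\tilde B_t$ in the same way from the real sizes. Then $\omega^{-1}\le A_{it}/\tilde A_{it}\le\omega$, where $\omega=(1-4/K)^{-3}$ satisfies $\omega^2<1.003$.

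The matrix $P_{it}=\tilde\mu\tilde A_{it}\tilde g_t/\tilde g_i$ is stochastic, and its $i$th row is proportional to $\tilde B_{\max\{i,t\}}\tilde g_t$. The parabolic profile gives $\tilde B_{\lfloor M/2\rfloor}/\tilde B_1\to5/16$. Hence $\tilde B_{\max\{i,t\}}\ge\tilde B_i/4$ for $t\le M/2$. Since $\sum_t\tilde g_t\le M+2$,

$$P_{it}\ge\frac1{4(M+2)}\ge\frac1{9\lfloor M/2\rfloor},\qquad t\le M/2 .$$

All rows of $P$ thus share a common part of mass $1/9$.

Put $u_t=g_t/\tilde g_t$. Scale $g$ so that $\min_tu_t=1$, and let $U=\max_tu_t$. The common part of the rows gives $(Pu)_i/(Pu)_{i'}\le(1+8U)/9$ for all $i,i'$. Each $u_i$ is within a factor $\omega$ of $(\mu/\tilde\mu)(Pu)_i$. Therefore $U\le\omega^2(1+8U)/9$, which implies $U<1.1$. We conclude that

$$\tilde g_i\le g_i\le1.1\,\tilde g_i\quad\text{for all }i.\tag{7}$$

*Step 3: Lengths and spectrum.* Let $R=g_{M+1}\in[1.5,1.65]$. From (7) we obtain three facts.

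- Exactly $f=2w_Mw_{M+1}=O(1)$ edges of $H$ have length $R$. All its other edges have length at most $\frac34R$.
- Every edge outside $H$ spans at least two consecutive gaps, so its length is at least $R+g_{M+2}=R+\Omega(n^{-3/5})$.
- Within distance $3R$ of any agent there are $O(1)$ groups, and hence $O(n^{3/5})$ agents.

The last equation of (6) gives $\mu=O(n^{-7/5})$. We check that $\mu$ is the smallest positive eigenvalue of $L_H$. Vectors supported on one group and summing to zero are eigenvectors with eigenvalue at least 1. On their orthogonal complement, which consists of the vectors constant on groups, $L_H$ acts as a tridiagonal matrix with negative sub- and superdiagonal entries. For such a matrix, the eigenvector of the $j$th smallest eigenvalue has exactly $j-1$ sign changes, zeros being ignored [9]. The sequence $(y_i)$ has one sign change, as required.

*Step 4: Verification of (3).* Let $H'\in\mathcal H\setminus\{H\}$. Put $D=H'\setminus H$, $D'=H\setminus H'$, and $t=|D|=|D'|$. Let $Q$ and $Q'$ be the sums of squared lengths in $D$ and $D'$. We must show that $\psi^2<2(n-\mu)\phi$, where

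$$\phi=Q-Q',\qquad\psi=\|(L_D-L_{D'})v\|.$$

Suppose first that $t\le2f$. Since $Q'\le tR^2$ and $Q\ge t(R+g_{M+2})^2$, we have $\phi=\Omega(n^{-3/5})Q$. The set $D\cup D'$ has bounded size, so (1) gives $\psi^2=O(Q)$. Hence $\psi^2=O(n^{3/5})\phi$, which suffices.

Suppose next that $t>2f$. At least half of the edges of $D'$ have length at most $\frac34R$, so $Q'\le0.8\,tR^2$. Split $D$ into the set $D_1$ of edges of length at most $3R$ and the remainder $D_2$, with sums of squared lengths $Q_1$ and $Q_2$. Then

$$\phi\ge\sum_{e\in D}(\ell_e^2-0.8R^2)\ge0.2\,Q_1+0.9\,Q_2 .$$

The set $D_1\cup D'$ has maximum degree $O(n^{3/5})$, and $Q_1+Q'\le2Q\le10\phi$. By (1),

$$\|(L_{D_1}-L_{D'})v\|^2=O(n^{3/5})\phi,\qquad\|L_{D_2}v\|^2\le nQ_2\le\tfrac{10}9n\phi .$$

The triangle inequality gives $\psi^2\le(\frac{10}9+o(1))n\phi<2(n-\mu)\phi$, uniformly in $H'$.

Thus (3) holds, and Lemma 4 completes the proof. $\square$

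Combining Theorems 6 and 7 answers the question for complete graphs.

**Corollary 8.** *Under Assumption 1, let $\mathcal G$ be complete. Let $m^*$ be the least integer such that, for every integer budget $m\ge m^*$, no play from a nonconstant initial state reaches consensus. Then*

$$m^*=\binom n2-\Theta(n^{6/5})\qquad(n\to\infty),$$

*uniformly in the admissible weight $\varepsilon$, horizon length $h$, and game period $T$.*

**Remark 9.** The attacker in Theorem 7 has enough energy to confine all surviving edges to $O(n^{3/5})$ agents. It could therefore isolate $n-O(n^{3/5})$ agents forever. Its unique equilibrium behavior from the given initial states nevertheless produces one cluster, and the defender never has to recover an edge.

## 6 Conclusion

We have studied how few links can survive an optimal rolling horizon attack and still yield consensus. Under Assumption 1, the attacker fails only by approaching an eigenvector of the graph that it spares. For consensus from an open set of initial states, the least possible number of surviving links over all connected graphs is $n-1$. On the complete graph it is $\Theta(n^{6/5})$.

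The constants in Theorems 6 and 7 are far apart, and we do not claim that every budget below $m^*$ admits consensus. The proofs also use the fact that the same number of links survives at every step. They do not cover noninteger budgets, a defender with scarce energy, a positive weight on the agent-group index, or horizons beyond Assumption 1(d). Whether the exponent $6/5$ persists in these cases is left open.
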